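# When Colored Input Noise Is Exactly Escape Noise: A Solvable Neuron with Two-State Noise and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard maps from a noisy input current to a hazard rate that is local in time ("escape noise") are approximations. We show that such a map can be exact. We consider a leaky integrate-and-fire neuron driven by two-state Markov noise, which has the same correlation function as Ornstein-Uhlenbeck noise. Suppose that the noise leaves its upper state at rate $n/\tau_m$, where $n$ is an integer and $\tau_m$ is the membrane time constant, and that the lower state never drives the neuron across threshold. Then, for an otherwise arbitrary time-dependent stimulus, the first-passage time is distributed as the absorption time of a birth-death chain with $n$ transient states. This gives an exact escape-noise model with $n$ auxiliary variables, whose hazard includes a point mass at the earliest possible firing time. We also determine the least number of continuous auxiliary variables for every open range of stimuli containing a value at which only the upper state can trigger spikes. It is $n-1$ or $n$ under the two hypotheses above, and infinite if either fails. The exact solution extends to a class of jump noises with an arbitrary upper tail, for stimuli confined to a gap between noise levels. Gaussian noise is not covered.

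## 1 Introduction

Neurons receive input that is both noisy and rapidly changing, and any theory of their population response has to choose where to put the noise. With *input noise*, a fluctuating current drives the membrane potential towards a sharp threshold. With *escape noise*, the potential $u(t)$ is deterministic and spikes are drawn from a hazard rate. The first choice is closer to biophysics. The second leads to tractable population equations [1], also for finitely many neurons [2].

Formally, every first-passage-time (FPT) distribution has a hazard rate, and for white noise the two descriptions can be related at the level of density equations [3]. To simplify the problem, however, the hazard must be *local in time*: a link function of $u$, $\dot u$, the time since the last spike and a few auxiliary variables. Approximate link functions were proposed by Plesser and Gerstner [4] and by Chizhov and Graham [5]. For exponentially correlated Gaussian noise, Schwalger [6] used level-crossing theory to derive a link function with one auxiliary variable, which is considerably more accurate than the bare level-crossing rate. This raises the question of how far the improvement can go. Can a model of this form be exact for arbitrary time-dependent stimuli, and how many variables does it need?

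We answer both questions for two-state (dichotomous) noise, the other standard model of exponentially correlated input [7–9]. For the leaky integrate-and-fire (LIF) neuron with this noise, Droste and Lindner obtained exact results for constant stimuli [8] and for the linear response to weak signals [9]. Our solution holds for strong stimuli of arbitrary time course. It requires that one switching rate be an integer multiple of the leak rate, and that the neuron cannot fire in the lower noise state.

Integer conditions of this kind have appeared before. Ganzha, Loginov and Tsarev [10] used one to solve the master equation of an equivalent flow with symmetric noise and no absorbing boundary. In ruin theory, a similar condition makes a series for the finite-time ruin probability terminate, for constant coefficients [11]. To our knowledge, the solution for an arbitrarily moving barrier, its birth-death form and the converse are new.

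Section 2 introduces the model, and Sec. 3 solves its FPT problem. Section 4 gives the link function, determines the least number of auxiliary variables and treats noise with more levels. Section 5 turns to the population activity. The theorems are proved in the Appendix.

## 2 The integrate-and-fire model with two-state noise and its first-passage-time problem

Below threshold, the membrane potential obeys

$$\tau_m\dot V=-V+\mu(t)+\eta(t), \tag{1}$$

with a measurable, locally bounded stimulus $\mu$. When $V$ exceeds $V_T$, a spike is fired and $V$ is held at $V_R<V_T$ for a refractory period $t_{\rm ref}\ge0$. The noise is a Markov process that leaves the value $\eta_+$ ("on") at rate $k_+>0$ and the value $\eta_-<\eta_+$ ("off") at rate $k_->0$. We write

$$\kappa=k_+\tau_m,\qquad \alpha=k_-\tau_m .$$

With the choice

$$\kappa+\alpha=\tau_m/\tau_s,\qquad \eta_+=\sigma_\eta\sqrt{\kappa/\alpha},\qquad \eta_-=-\sigma_\eta\sqrt{\alpha/\kappa}, \tag{2}$$

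the stationary noise has mean zero and auto-correlation $\sigma_\eta^2e^{-|t|/\tau_s}$, as in [6]. This leaves $\kappa$ free, and it can be taken to be an integer whenever $\tau_s<\tau_m$.

From now on, time is measured in units of $\tau_m$, with $t=0$ at the end of the refractory period. Let $\nu(t)\in\{0,1\}$ be the right-continuous indicator of the on state, and let $p=\Pr(\nu(0)=1)$. The noiseless potential solves $\dot u=-u+\mu$ with $u(0)=V_R$. Define

$$g(t)=\frac{\mu(t)+\eta_+-V_T}{\eta_+-\eta_-},\qquad \Delta=\frac{V_T-V_R}{\eta_+-\eta_-}. \tag{3}$$

Since $\mu=u+\dot u$, the rescaled stimulus $g$ is a local function of $u$ and $\dot u$. The threshold can be crossed in neither state if $g\le0$, only in the on state if $0<g\le1$, and in both states if $g>1$.

Let $\hat V$ be the solution of Eq. (1) without reset. Integration gives

$$e^t\,\frac{V_T-\hat V(t)}{\eta_+-\eta_-}=C(t)-Y(t), \tag{4}$$

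where

$$C(t)=\int_0^t(1-\nu(s))e^s\,ds,\qquad Y(t)=\int_0^t g(s)e^s\,ds-\Delta .$$

The noise is now contained in $C$ and the stimulus in the moving barrier $Y$. At a given time $t$, the values $Y(t)$ and $u(t)$ determine each other. The FPT and the survival function are

$$T=\inf\{t:C(t)<Y(t)\},\qquad S(t)=\Pr(T\ge t).$$

## 3 Exact theory for a moving barrier

### 3.1 The effective barrier

Because $C$ is nonnegative and nondecreasing, $T$ is unchanged if $Y$ is replaced by

$$\bar Y(t)=\max\Bigl(0,\ \max_{s\le t}Y(s)\Bigr).$$

Put $m=e^{-t}(\bar Y-Y)$ and $\rho=e^{-t}\,d\bar Y/dt$. Where $m>0$, the function $\bar Y$ is locally constant. Almost everywhere on $\{m=0\}$, it has the same derivative as $Y$. Hence, for almost all $t$,

$$\dot m=-m-g+\rho,\qquad \rho=[g]_+\,\mathbb 1_{\{m=0\}},\qquad m(0)=\Delta. \tag{5}$$

The variable $m$ is the rescaled gap between the threshold and the highest potential that a neuron can have without having fired. The earliest possible firing time is

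$$t_*=\inf\{t:Y(t)>0\}.$$

If $t_*=\infty$, the neuron never fires.

### 3.2 Birth-death representation

Let $\kappa=n$ be a positive integer. Consider a Markov chain on $\{0,\dots,n\}$ in which $n$ is absorbing and, for $j<n$,

$$j\to j+1\ \text{ at rate }\rho(t)\,a_j,\qquad j\to j-1\ \text{ at rate }(1-\rho(t))\,j,\qquad a_j=\alpha+n-1-j. \tag{6}$$

The probabilities $q_0,\dots,q_{n-1}$ of the transient states obey $\dot q=\mathcal L_\rho q$, where

$$(\mathcal L_\rho q)_j=\rho a_{j-1}q_{j-1}-\bigl[\rho a_j+(1-\rho)j\bigr]q_j+(1-\rho)(j+1)q_{j+1} \tag{7}$$

and $q_{-1}=q_n=0$. We also need the mixture of binomial distributions

$$\pi(t)=p\,\mathrm{Bin}(n,e^{-t})+(1-p)\,\mathrm{Bin}(n-1,e^{-t}). \tag{8}$$

**Theorem 1.** *Let $\kappa=n$ be a positive integer, $\alpha>0$, $p\in[0,1]$ and $\Delta\ge0$. Let $g\le1$ be measurable and locally bounded, with $t_*<\infty$. Then $T$ is distributed as the absorption time of the chain (6), started at time $t_*$ from the distribution $\pi(t_*)$. Thus $S(t)=1$ for $t\le t_*$, and for $t>t_*$*

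$$S(t)=\sum_{j=0}^{n-1}q_j(t),\qquad \dot q=\mathcal L_\rho q,\qquad q_j(t_*)=\pi_j(t_*). \tag{9}$$

The proof is given in Appendix A. If $\alpha$ is also an integer, Eq. (6) is an Ehrenfest model of $\alpha+n-1$ independent gates, each opening at rate $\rho$ and closing at rate $1-\rho$. The neuron fires as if it were waiting for $n$ gates to be open at once.

## 4 Mapping two-state input noise to escape noise

### 4.1 Link function

Summing Eq. (7) gives $\dot S=-\alpha\rho\,q_{n-1}$. In terms of $z_j=q_j/S$, Theorem 1 becomes the following escape-noise model. The neuron is silent before $t_*$ and fires at $t_*$ with probability $pe^{-nt_*}$. This point mass comes from the realizations in which the noise has stayed on since $t=0$. After $t_*$, the hazard rate is

$$\lambda=\alpha\,\rho\,z_{n-1},\qquad \dot z=\mathcal L_\rho z+\lambda z,\qquad z_j(t_*)=\frac{\pi_j(t_*)}{1-pe^{-nt_*}}. \tag{10}$$

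Since $\sum_jz_j=1$, the model has $n$ auxiliary variables, namely $m,z_1,\dots,z_{n-1}$. If $g>0$ throughout, then $\bar Y=[Y]_+$ and $m$ is not needed.

For $n=1$ we have $z_0=1$. In physical units, the exact link function for $t>t_*$ is

$$\lambda=k_-\,\frac{[\,u+\tau_m\dot u+\eta_+-V_T\,]_+}{\eta_+-\eta_-}\ \mathbb 1_{\{m=0\}}. \tag{11}$$

For $n=2$, a single Riccati equation appears:

$$\lambda=\alpha\rho z_1,\qquad \dot z_1=-z_1+\rho\bigl[1+\alpha(1-z_1)^2\bigr]. \tag{12}$$

As an example, take the parameters used in [6]: $\tau_m=10$ ms, $\tau_s=4$ ms, $V_R=0$, $V_T=1$ and a free voltage standard deviation of $0.25$. Equation (2) with $\kappa=1$ gives $\eta_+\approx0.382$ and $\eta_-\approx-0.573$. With this noise, Eq. (11) is exact for every stimulus with $\mu(t)\le1.57$, which includes all subthreshold stimuli and a wide suprathreshold range.

### 4.2 The least number of auxiliary variables

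To see whether the hypotheses or the number of variables can be reduced, we admit a very general class of models. Fix $\kappa,\alpha,p$ and $\Delta>0$, and let $J$ be an open interval.

An *exact map with $d$ auxiliary variables on $J$* assigns a state $z(t)\in\mathbb R^d$ to each $J$-valued stimulus history $g|_{[0,t)}$, subject to two conditions.

* **Locality.** If two stimuli coincide on $[t,\infty)$, have $S(t)>0$, and lead to the same $u(t)$ and $z(t)$, then they give the same ratio $S(t')/S(t)$ for all $t'\ge t$.
* **Continuity.** The state $z(t)$ is continuous under uniform convergence of stimuli that all coincide on an initial interval extending beyond $t_*$.

Both conditions hold for any exact model of the form

$$\lambda=\Psi(t,u,\dot u,z),\qquad \dot z=F(t,u,\dot u,z),$$

with $F$ continuous and locally Lipschitz in $z$. The link function $\Psi$ is arbitrary, and a point mass and a reinitialization of $z$ at $t_*$ are allowed. Some continuity is indispensable, since otherwise one real number could store the whole past. Let $d(J)$ be the least possible $d$.

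**Theorem 2.** *Let $J$ be an open interval that meets $(0,1)$. Then*

$$d(J)=\begin{cases}n-1,&\kappa=n\in\mathbb N\ \text{ and }\ J\subset(0,1),\\ n,&\kappa=n\in\mathbb N,\ \ 0\in J\ \text{ and }\ 1\notin J,\\ \infty,&\kappa\notin\mathbb N\ \text{ or }\ 1\in J.\end{cases} \tag{13}$$

The proof is given in Appendix B. The model (10) is therefore minimal, and both of its hypotheses are necessary.

Intervals that do not meet $(0,1)$ are trivial. For $g<0$ there are no spikes, and for $g>1$ the difference $C-Y$ decreases, so that $S(t)=\Pr(C(t)\ge Y(t))$. In both cases $d(J)=0$.

### 4.3 Comparison with level-crossing theory

The first-order approximation of [6] equates the hazard with the upcrossing rate $f_1$ of $\hat V$. The second-order approximation has the form $f_1/(1+R_0z)$, where $R_0$ is the zero-lag correlation of upcrossings. For $n=1$ and $0<g\le1$, the exact hazard can be compared directly with these expressions.

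Let $K(t)=\int_0^t\nu e^s ds$. Theorem 1 with $g\equiv1$ and $\Delta=a$ shows that $\Pr(K(t)\le a)$ is proportional to $e^{-\alpha t}$ once $e^t-1>a$. The probability flux through the fixed level $a$ is therefore $\alpha\Pr(K\le a)$. In this coordinate the threshold recedes at a fraction $1-g$ of the speed of the on state, so the flux through the threshold carries an extra factor $g$. For $t>t_*$ we obtain $f_1=\alpha g\Pr(\hat V\le V_T)$, that is,

$$\lambda(t)=\frac{f_1(t)}{1-\Pr(\hat V(t)>V_T)}. \tag{14}$$

The quotient form of [6] is thus exact in this case, provided that $R_0z$ is replaced by minus the probability of being above threshold.

### 4.4 Noise with more than two levels

Exact solutions are not confined to two-state noise. Let $\eta_1<\dots<\eta_n<\eta_*$, let $w_+$ be any finite measure on $[\eta_*,\infty)$, and let

$$w=w_++\delta_{\eta_1}+\dots+\delta_{\eta_n}$$

have total mass $\Theta$. Let the noise be drawn from $w/\Theta$ at time $0$ and redrawn independently at the events of a Poisson process of rate $\Theta$. This is a Kubo-Anderson process [12]. If its variance is finite, it is exponentially correlated with $\tau_s=\tau_m/\Theta$. The integer condition now appears as the unit weight of each lower level. Put

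$$\beta(t)=V_T-\mu(t),\qquad \gamma_j=\int\frac{w_+(d\eta)}{\eta-\eta_j}.$$

**Theorem 3.** *Let $\beta$ be continuous with values in $(\eta_n,\eta_*)$. The downcrossings of $V_T$ by $\hat V$ at noise level $\eta_j$ have a rate $f_j^\downarrow$ that is a function of $(t,u,\dot u)$. Moreover,*

$$S(t)=\Pr(\hat V(t)\le V_T)-\sum_{j=1}^nz_j(t), \tag{15}$$

*where $z_j(0)=0$ and*

$$\dot z_j=f_j^\downarrow-(\Theta-1)z_j+(\beta-\eta_j)\Bigl[\gamma_jz_j+\sum_{i\ne j}\frac{z_i+z_j}{\eta_i-\eta_j}\Bigr]. \tag{16}$$

The proof is given in Appendix C. The first term in Eq. (15) depends only on $t$ and $u(t)$, so $n$ auxiliary variables again determine the FPT distribution. As in [6], they are filtered level-crossing rates.

## 5 Population activity

We return to two-state noise with $\kappa=n$ and $g\le1$. Every spike occurs in the on state. By the strong Markov property, the spike train is therefore a nonhomogeneous renewal process, although the noise is not reset (cf. [8,9]). The on probability at the end of the refractory period is

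$$p=\frac{\alpha+ne^{-(\alpha+n)t_{\rm ref}}}{\alpha+n}.$$

With this $p$, the model of Sec. 4.1 reproduces the law of the entire spike train. In particular, the renewal integral equation [1] gives the population activity $A(t)$ exactly.

For a continuous stimulus on the real line with $0<g\le1$, this equation simplifies further. A neuron whose earliest possible spike is at time $t$ left its refractory period at the time $\ell(t)$ defined by

$$\int_{\ell}^{t}g(s)e^s\,ds=\Delta e^{\ell},\qquad\text{so that}\qquad \dot\ell=\frac{g(t)e^{t-\ell}}{g(\ell)+\Delta}.$$

Neurons thus enter the chain (6) at the rate $E(t)=A(\ell-t_{\rm ref})\,\dot\ell$, with distribution $\pi(t-\ell)$. Once they have entered, all of them have $\rho=g$, whatever their last spike time.

Let $N_j$ be the fraction of neurons in the transient state $j$, and let each neuron be started by an initial spike whose time has density $A_0$. Superposing Eq. (9) over the entry times gives

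$$\dot N_j=(\mathcal L_gN)_j+E\,\pi_j(t-\ell),\qquad A=A_0+\alpha gN_{n-1}+E\,pe^{-n(t-\ell)}. \tag{17}$$

The population is described exactly by $n$ differential equations with one stimulus-dependent delay.

## 6 Discussion

A link function with finitely many auxiliary variables need not be an approximation, even for colored noise and strong, rapidly changing stimuli. For two-state noise, Theorem 2 says exactly when it can be exact and how many variables it then needs.

This number is not determined by the correlation function of the noise. For $\tau_m/\tau_s=2.5$, the choices $\kappa=1$, $2$ and $1.25$ in Eq. (2) have identical power spectra. On $J=(0,1)$ they require $0$, $1$ and infinitely many auxiliary variables, respectively.

Our results have two main limitations. They concern jump noise, and we make no claim about the accuracy of Eq. (10) for the Gaussian noise of [6]. Also, Theorem 2 concerns exact maps and gives no rate of approximation for non-integer $\kappa$.

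For non-integer $\kappa>1$ and $g\le1$, Theorem 1 still provides rigorous bounds. At fixed $\alpha,p,\Delta$ and $g$, the usual monotone coupling shows that $C$, and hence $S$, increases with $\kappa$. The survival function therefore lies between the exact solutions for $\lfloor\kappa\rfloor$ and $\lceil\kappa\rceil$.

## Appendix A. Proof of Theorem 1

We use the following fact repeatedly.

**Lemma 1.** *Let $f$ be a measurable function, and let $\tau$ be a fixed time or the $k$-th switching time of the noise. The probability that a switch occurs before $\tau$ and $C(\tau)=f(\tau)$ is zero.*

*Proof.* Condition on the initial state, on $\tau$, on the number of switches before $\tau$, and on all of these switching times except the last. The last one then has a density, and $C(\tau)$ is a strictly monotone function of it. ∎

### A.1 Continuous positive drive

The FPT depends on the stimulus only through $\bar Y$, which vanishes up to $t_*$ and equals $\int_{t_*}^t\rho e^sds$ afterwards. Assume first that $\rho$ is continuous on $[t_*,\infty)$, with $\inf\rho>0$ and $\rho\le1$.

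Define $\theta_t\ge t_*$ by $\bar Y(\theta_t)=C(t)$. This is the time at which the neuron would fire if the noise were on from time $t$ onwards. We have $\theta_0=t_*$, and $\theta_t\ge t$ for $t\le T$. With $y=e^{t-\theta}$,

$$\dot\theta=0\quad\text{(on)},\qquad \dot\theta=y/\rho(\theta)\quad\text{(off)}. \tag{18}$$

The difference $C-\bar Y$ cannot decrease in the off state. Hence, if $T<\infty$, then $\nu(T)=1$ and $\theta_T=T$.

Let $\varphi$ be smooth with compact support in $[0,\infty)$, and set $\varphi(\infty)=0$. Let $H_j(\theta)$ be the expectation of $\varphi$ at the absorption time of the chain (6), started in state $j$ at time $\theta$. Then $H_n=\varphi$. Writing $\nabla H_j=H_{j+1}-H_j$, the backward equation is

$$H_j'=-\rho\,(\alpha+n-1-j)\nabla H_j+(1-\rho)\,j\,\nabla H_{j-1},\qquad j<n. \tag{19}$$

Let $\langle\cdot\rangle_k$ denote the average over $j\sim\mathrm{Bin}(k,y)$. For any sequence $f$ and $k\ge1$,

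$$\begin{aligned}\langle f\rangle_k-\langle f\rangle_{k-1}&=y\langle\nabla f\rangle_{k-1},&\qquad \partial_y\langle f\rangle_k&=k\langle\nabla f\rangle_{k-1},\\ \langle j\nabla f_{j-1}\rangle_k&=ky\langle\nabla f\rangle_{k-1},&\langle(k-j)\nabla f_j\rangle_k&=k(1-y)\langle\nabla f\rangle_{k-1}.\end{aligned} \tag{20}$$

Define

$$h_1(t,\theta)=\langle H(\theta)\rangle_n,\qquad h_0(t,\theta)=\langle H(\theta)\rangle_{n-1}.$$

Abbreviate $L_1=\langle\nabla H\rangle_{n-1}$ and $L_0=(n-1)\langle\nabla H\rangle_{n-2}$, with $L_0=0$ if $n=1$. The first line of Eq. (20) gives

$$h_1-h_0=yL_1,\qquad \partial_th_1=nyL_1,\qquad \partial_th_0=yL_0.$$

The function $h_0$ depends on $\theta$ through both $y$ and $H$. By Eq. (19) and the second line of Eq. (20), with $\rho=\rho(\theta)$,

$$\partial_\theta h_0=-yL_0-\rho\alpha L_1-\rho(1-y)L_0+(1-\rho)yL_0=-\rho\,(\alpha L_1+L_0).$$

Consequently,

$$\partial_th_1+n(h_0-h_1)=0,\qquad \partial_th_0+\frac y\rho\,\partial_\theta h_0+\alpha(h_1-h_0)=0. \tag{21}$$

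By Eq. (18) and $\kappa=n$, the left-hand sides are the generator of $(t,\theta_t,\nu(t))$ applied to $h$. Hence $h_{\nu(t)}(t,\theta_t)$, stopped at $T$, is a bounded martingale.

At time $T$ we have $y=1$ and $\nu=1$, so the martingale equals $H_n(T)=\varphi(T)$. If $t<T$ lies beyond the support of $\varphi$, it vanishes. Therefore

$$\mathbb E\,\varphi(T)=p\,h_1(0,t_*)+(1-p)\,h_0(0,t_*)=\sum_{j=0}^n\pi_j(t_*)H_j(t_*).$$

Since $\varphi$ is arbitrary, the two distributions agree.

### A.2 General drive

Now let $\rho$ be measurable with values in $[0,1]$. By the definition of $t_*$, we have $\bar Y>0$ after $t_*$. Fix $t>t_*$ and choose continuous functions $\rho_k$ with values in $[1/k,1]$ that converge to $\rho$ in $L^1(t_*,t)$. The corresponding barriers $\bar Y_k$ converge uniformly on $[0,t]$. The solutions of Eq. (9) converge by Gronwall's inequality. It remains to show that $S_k(t)\to S(t)$.

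For each of these barriers, $C-\bar Y$ starts at zero, is nonincreasing during on periods and is nondecreasing during off periods. Survival up to $t$ is thus equivalent to $C(\tau)\ge\bar Y(\tau)$ at the finitely many right endpoints $\tau$ of the on periods, truncated at $t$.

For an on period that starts at time $0$, this condition reads $\tau\le t_*$, both for $\bar Y$ and for every $\bar Y_k$. For every other on period, $C(\tau)\neq\bar Y(\tau)$ almost surely by Lemma 1. The survival indicators therefore converge almost surely. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper bounds

Let $\kappa=n$ and $1\notin J$, so that $g<1$. Take the state $(m,z_1,\dots,z_{n-1})$, with $z_j=0$ up to time $t_*$. The values $u(t)$ and $m(t)$ determine $Y(t)$ and $\bar Y(t)$. If $\bar Y(t)=0$, they determine the whole function $\bar Y$ once the future stimulus is given. If $\bar Y(t)>0$, Eqs. (5) and (10) determine the future hazard. This proves locality.

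Under uniform convergence of stimuli with a common $t_*$, the barriers $\bar Y$ converge uniformly, so the bounded functions $\rho$ converge weakly. Equation (9) is linear in $q$ and affine in $\rho$. Its solutions therefore converge, by the Arzelà-Ascoli theorem and uniqueness. Since $S(t)>0$, continuity follows.

Thus $d(J)\le n$. If $J\subset(0,1)$, the variable $m$ can be dropped.

### B.2 Response to a small displacement of the barrier

Fix $g_0\in J\cap(0,1)$, and put $t_*=\ln(1+\Delta/g_0)$ and $t_0=t_*+3$. We use three reference stimuli, each with a time window $I$:

* **(a)** $g\equiv g_0$, with $I=(t_*,t_0)$.
* **(b)** If $1\in J$: $g=g_0$ before $t_0$ and $g=g_1>1$ afterwards, with $I=(t_*,t_0)$.
* **(c)** If $0\in J$: $g=g_1<0$ on $[t_0-1,t_0)$ and $g=g_0$ otherwise, with $I=(t_*,t_*+1)$.

In (b) and (c), $g_1$ is a constant in $J$.

For $s\in I$ and $t\ge t_0$, let $Q_s(t)$ be the probability that a neuron placed at the threshold at time $s$, with the noise off, survives up to $t$. Define a measure on $I$ by

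$$\omega(ds)=\kappa g_0^{-1}e^{-s}\Pr(T\in ds).$$

By Lemma 1, $\omega$ has no atoms. It gives positive mass to every subinterval, as is seen from noise paths with a single off period that begins before $t_*$.

**Lemma 2.** *Let $\psi\in C_c^\infty(I)$ be nonnegative, and let $S^\epsilon$ be the survival function for the barrier $Y-\epsilon\psi$. For fixed $t\ge t_0$, as $\epsilon\downarrow0$,*

$$S^\epsilon(t)=S(t)+\epsilon\int_I\psi(s)\,Q_s(t)\,\omega(ds)+o(\epsilon). \tag{22}$$

*The error is uniform over nonnegative $\psi$ in a bounded subset of a finite-dimensional subspace.*

*Proof.* Use the same noise for both barriers. The perturbed FPT is at least $T$, and it equals $T$ unless $T\in\operatorname{supp}\psi$.

Condition on $T=s\in\operatorname{supp}\psi$. The noise is then on, and $C$ lies a distance $\epsilon\psi(s)$ above the perturbed barrier. To avoid a spike, the noise must switch off within a time $\epsilon\psi(s)e^{-s}/g_0+O(\epsilon^2)$. By the strong Markov property, this has probability

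$$\epsilon\kappa\psi(s)e^{-s}/g_0+O(\epsilon^2).$$

We claim that, given such a switch, the probability of surviving up to $t$ tends to $Q_s(t)$ for all but finitely many $s$. Couple the subsequent noise, by a time shift of order $\epsilon$, to a noise that starts in the off state at time $s$. The distance to the barrier then converges uniformly to

$$D(t')=\int_s^{t'}\bigl(1-\nu(\tau)-g(\tau)\bigr)e^\tau d\tau .$$

On a short initial interval, independent of small $\epsilon$, both distances increase, so no crossing occurs there. Afterwards, $D$ is strictly monotone between the switches of the noise and the jumps of the stimulus. It suffices to show that almost surely $D\neq0$ at these times and at $t$.

If a noise switch has occurred earlier, this follows from Lemma 1. Otherwise

$$D(t')=B(t')-B(s),\qquad B(t')=\int_0^{t'}(1-g(\tau))e^\tau d\tau .$$

The function $B$ is piecewise strictly monotone, and it increases on $I$. Hence $D$ vanishes at the first switch with probability zero, and at a given fixed time for at most one $s\in I$. This proves the claim.

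Dominated convergence gives Eq. (22). The same argument applies along sequences $\epsilon_k\downarrow0$ and $\psi_k\to\psi$ in the finite-dimensional subspace, which gives the uniformity. ∎

### B.3 From rank to dimension

For a given reference stimulus, let $R$ be the dimension of the subspace of $L^1(\omega)$ spanned by the functions $s\mapsto Q_s(t)$, $t\ge t_0$.

We use the Borsuk-Ulam theorem: a continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ takes equal values at some pair of antipodal points. Its use for lower bounds follows DeVore, Howard and Micchelli [13].

**Lemma 3.** *An exact map with $d$ auxiliary variables has $d\ge R-1$. For reference stimulus (c) and integer $\kappa$, it has $d\ge R$.*

*Proof.* Suppose that $R\ge d+2$. Since $Q_s(t_0)>0$, there are times $t_1,\dots,t_{d+1}$ such that the functions $Q_\cdot(t_k)$, $0\le k\le d+1$, are linearly independent. Choose $\psi_1,\dots,\psi_{d+1}\in C_c^\infty(I)$ with

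$$\int\psi_i(s)\,Q_s(t_k)\,\omega(ds)=\delta_{ik},\qquad 0\le k\le d+1,$$

and choose $\bar\psi\in C_c^\infty(I)$ with $\bar\psi\ge\sum_i|\psi_i|$. For a unit vector $\xi\in\mathbb R^{d+1}$, consider the barrier

$$Y_\xi=Y-\epsilon\Bigl(\bar\psi+\sum_i\xi_i\psi_i\Bigr). \tag{23}$$

For small $\epsilon$, the stimuli $e^{-t}\dot Y_\xi$ take values in $J$. They coincide on an initial interval extending beyond $t_*$, they coincide after $t_0$, and they give the same $u(t_0)$. By Lemma 2, uniformly in $\xi$,

$$\frac{S_\xi(t_k)}{S_\xi(t_0)}-\frac{S_{-\xi}(t_k)}{S_{-\xi}(t_0)}=\frac{2\epsilon\,\xi_k}{S(t_0)}+o(\epsilon),\qquad k\ge1. \tag{24}$$

For small $\epsilon$, locality therefore forces $\xi$ and $-\xi$ to give different states $z(t_0)$, for every $\xi$. Since the state is continuous in $\xi$, this contradicts the Borsuk-Ulam theorem.

In case (c) with integer $\kappa$, suppose that $R\ge d+1$. Construct only $\psi_1,\dots,\psi_d$, and add the term $\epsilon\xi_{d+1}\chi$ to Eq. (23), where $\chi\in C_c^\infty(t_*+1,t_0)$ and $\chi(t_0-1)=1$. For small $\epsilon$, the perturbed barrier still increases until $t_0-1$ and then decreases until $t_0$. Hence

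$$\bar Y_\xi(t_0)=Y(t_0-1)+\epsilon\xi_{d+1}.$$

By Theorem 1, $S_\xi$ is constant from $t_0$ until $Y$ regains this value. Afterwards it strictly decreases, because $q_{n-1}>0$. An antipodal pair with equal states must therefore have $\xi_{d+1}=0$. This is impossible if $d=0$. If $d\ge1$, then $(\xi_1,\dots,\xi_d)$ is a unit vector, and Eq. (24) gives the same contradiction as before. ∎

### B.4 Calculation of the rank

**Integer $\kappa=n$, stimuli (a) and (c).** Let $M$ be the transpose of $\mathcal L_{g_0}$, let $\mathbf e$ be the unit vector of state $n-1$, and let $\mathbf 1$ be the vector of ones. Apply Theorem 1 from time $s$, with $\Delta=0$ and $p=0$, so that the chain starts in state $n-1$. We have $\rho=g_0$ on $I$ and at all large times. Thus, for $s\in I$ and large $t$,

$$Q_s(t)=\mathbf e^{\mathsf T}e^{-sM}\,\Gamma\,e^{tM}\mathbf 1,$$

where $\Gamma$ is a fixed product of propagators and is therefore invertible.

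The matrix $M$ is tridiagonal with nonzero off-diagonal entries, so $\mathbf e$ is a cyclic vector for both $M$ and $M^{\mathsf T}$. Since $M\mathbf 1=-\alpha g_0\mathbf e$, the vector $\mathbf 1$ is cyclic for $M$ as well. The vectors $\mathbf e^{\mathsf T}e^{-sM}$ and $e^{tM}\mathbf 1$ therefore each span $\mathbb R^n$ as $s$ and $t$ range over intervals. Hence $R\ge n$. Lemma 3 gives $d(J)\ge n-1$, and $d(J)\ge n$ if $0\in J$.

**Any $\kappa$, stimulus (b).** The function $B$ increases until $t_0$ and then decreases without bound. Given $s_1\in I$, choose $t>t_0$ with $B(t)=B(s_1)$. For $s<s_1$, the path on which the noise stays off survives up to $t$, so $Q_s(t)>0$. For $s>s_1$, every path has $D(t)\le B(t)-B(s)<0$, so $Q_s(t)=0$. These functions have strictly nested supports. Hence $R=\infty$, and $d(J)=\infty$ if $1\in J$.

**Non-integer $\kappa$, stimulus (a).** Here $Q_s(t)=Q(t-s)$, where $Q$ is the survival function of the return time $T_{\rm ret}$ to the threshold. By Lemma 1, $Q$ is continuous.

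Suppose that $R<\infty$. Since $\omega$ has full support, the translates $Q(\sigma+\cdot)$, $0<\sigma<3$, span a finite-dimensional space of functions on $(0,\infty)$. This space is closed under distributional limits, so it contains $Q$ and all its distributional derivatives. Hence $Q$ solves a linear differential equation with constant coefficients, and

$$\phi(x)=\mathbb E\,e^{-xT_{\rm ret}},\qquad x>0,$$

is a rational function. We show that this is false.

The transform is hypergeometric, as in [9]. Put $b=1-g_0$. The variable $v=b-(V_T-\hat V)/(\eta_+-\eta_-)$ obeys $\dot v=-v+\nu$ and stays in $(0,b]$ until $T_{\rm ret}$. With $G(v)={}_2F_1(\alpha,-\kappa;x+\alpha;v)$, define

$$F_1=(1-v)^{-x-\kappa}G,\qquad F_0=-\kappa^{-1}(1-v)^{1-x-\kappa}G'.$$

These functions satisfy

$$(1-v)F_1'+\kappa(F_0-F_1)=xF_1,\qquad -vF_0'+\alpha(F_1-F_0)=xF_0.$$

The first equation follows by differentiation, and the second is the hypergeometric equation for $G$. Thus $e^{-xt}F_\nu(v)$ is a bounded martingale up to $T_{\rm ret}$, and $\phi=F_0(b)/F_1(b)$.

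For $k\ge0$, define

$$G_k={}_2F_1(\alpha+k,\,k-\kappa;\,x+\alpha+k;\,b),\qquad \phi_k=\frac{(\alpha+k)g_0}{x+\alpha+k}\,\frac{G_{k+1}}{G_k}.$$

The derivative formula for ${}_2F_1$ gives $\phi_0=\phi$. As $x\to\infty$ we have $G_k\to1$, so $\phi_k\sim(\alpha+k)g_0/x$. Expressing the derivatives in the hypergeometric equation for $G_k$ through $G_{k+1}$ and $G_{k+2}$ yields, for large $x$,

$$\frac{(\alpha+k)g_0}{\phi_k}=x+(\alpha+k)g_0+(\kappa-k-1)\,b\,(1-\phi_{k+1}). \tag{25}$$

This is the recursion of Nörlund's continued fraction. Since $\kappa$ is not an integer, the factor $\kappa-k-1$ never vanishes.

If $\phi_k$ is rational, its asymptotics show that its denominator has degree at least one and that its numerator has degree one less. By Eq. (25), $\phi_{k+1}$ is then rational, and its denominator divides the numerator of $\phi_k$. The degrees of the denominators would form an infinite, strictly decreasing sequence of positive integers. Hence $R=\infty$ and $d(J)=\infty$. ∎

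## Appendix C. Proof of Theorem 3

Put $r=e^t$, $X=r(\hat V-u)$ and $\mathcal B=r(V_T-u)$. Then $dX/dr=\eta$ and $d\mathcal B/dr=\beta$. Paths at a lower level $\eta_j$ cross the barrier $\mathcal B$ only downwards, and all other paths cross it only upwards.

### C.1 Downcrossing rates

Split the noise path into maximal sojourns at one level. The first sojourn contains no downcrossing. During a later sojourn at $\eta_j$, the intercept $a=X-\eta_jr$ is constant. Given the sequence of levels and the earlier change times, $a$ is a nonconstant affine function of the value of $r$ at which the sojourn starts. It therefore has a conditional density.

Multiply this density by the conditional probability that the sojourn covers $r$, average over the conditioning, and sum over sojourns. The result is a function $\tilde p_j(a,r)$ that does not depend on the stimulus.

A sojourn contains a downcrossing precisely when it covers the solution $r$ of $\mathcal B(r)-\eta_jr=a$. Changing variables from $a$ to $t$ gives

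$$f_j^\downarrow=r\,(\beta-\eta_j)\,\tilde p_j(\mathcal B-\eta_jr,\,r),$$

which is a function of $(t,u,\dot u)$. It is locally integrable, since there are no more downcrossings than Poisson events.

Let $Q_j(s,t)$ be the probability that a path started at the threshold at time $s$, with noise $\eta_j$, survives up to $t$. A path that is below threshold at time $t$ has either never crossed it or has a last downcrossing. The strong Markov property at the successive downcrossings gives

$$\Pr(\hat V(t)\le V_T)=S(t)+\sum_j\int_0^tf_j^\downarrow(s)\,Q_j(s,t)\,ds. \tag{26}$$

### C.2 Survival after a downcrossing

Inject particles at the threshold, with noise $\eta_j$, at continuous rates $\iota_j(t)$ of compact support in $(0,\infty)$. Remove each particle at its next upcrossing. The forward equation for their density $P_\eta(X,r)$ with respect to $dX\,w(d\eta)$ is

$$(\partial_r+\eta\,\partial_X)\bigl(r^\Theta P_\eta\bigr)=r^{\Theta-1}P,\qquad P=\int P_\eta\,w(d\eta), \tag{27}$$

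on $X<\mathcal B(r)$. The initial data vanish, and the inflow condition is $r(\beta-\eta_j)P_{\eta_j}=\iota_j$ at $X=\mathcal B$.

Integration along the straight characteristics turns this problem into a linear Volterra equation for finite signed measures. The particle distribution satisfies that equation, by decomposition at the last redraw of the noise. Its solution is unique by Gronwall's inequality in the total variation norm. It therefore suffices to exhibit a solution.

Let $z$ solve Eq. (16) with $\iota_j$ in place of $f_j^\downarrow$. Define

$$W_j\bigl(\mathcal B(r)-\eta_jr\bigr)=r^{\Theta-1}z_j,\qquad r\ge1,$$

and set $W_j=0$ for smaller arguments. Since $\beta>\eta_j$, this defines a $C^1$ function. Evaluating each $W_i$ at $X-\eta_ir$, put

$$r^\Theta P_\eta=\sum_i\frac{W_i}{\eta-\eta_i}\quad(\eta\ge\eta_*),\qquad r^\Theta P_{\eta_j}=rW_j'-\gamma_jW_j+\sum_{i\ne j}\frac{W_i+W_j}{\eta_j-\eta_i}. \tag{28}$$

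On integrating against $w$, the terms containing $\gamma_j$ cancel, and the double sum vanishes by antisymmetry. Hence $r^{\Theta-1}P=\sum_iW_i'$. Applying $\partial_r+\eta\,\partial_X$ to either expression in Eq. (28) also gives $\sum_iW_i'$. Here $W_j'$ is constant along its own characteristics, so no second derivative is needed. Thus Eq. (27) holds.

On the barrier,

$$r^{2-\Theta}(\beta-\eta_j)W_j'=\dot z_j+(\Theta-1)z_j,$$

so the inflow condition is exactly Eq. (16). The total mass is $\int_{-\infty}^{\mathcal B}P\,dX=\sum_jz_j$. We conclude that

$$\sum_j\int_0^t\iota_j(s)\,Q_j(s,t)\,ds=\sum_jz_j(t).$$

Both sides are continuous in $\iota\in L^1(0,t)$, so the identity also holds for $\iota_j=f_j^\downarrow$. Inserting it into Eq. (26) gives Eq. (15). ∎
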